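# What Is One Bit About the Population Worth in Quantile Exploration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding $k$ arms within $\epsilon$ of the top $\rho$ fraction, or of the top $m$ out of $n$, is much cheaper when the threshold of the top arms is known. This paper determines what happens between full knowledge and none. The learner is told one statistic of the population, which takes $B$ values and names no arm, and we optimize over all such statistics. With $n$ arms, the sample complexity is asymptotically $\frac{n\log(1/\delta)}{2(m-k+1)\epsilon^2}$ divided by exactly $2^2+3^2+\cdots+B^2$, for every $B\ge2$. So one, two and three bits save factors of 4, 29 and 203. With infinitely many arms, the cost of not knowing the threshold falls only by a factor $\Theta(B^2\log B)$, and the bounds are non-asymptotic. In both models, statistics that depend on the threshold alone save at most order $B^2$, so they are not optimal.

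## 1 INTRODUCTION

**Background.** Ren, Liu and Shroff [1] study quantile exploration (QE), in which any $k$ arms near the top of a population are an acceptable answer. They treat two cases. If the threshold of the top arms is known, the learner only has to find good arms and check them. If it is unknown, the learner must also rule out a better group of arms that it has overlooked. This costs $\Omega(\frac{1}{\rho\epsilon^2}\log\frac1\delta)$ samples, which is the dominant cost when $\rho$ and $\delta$ are small.

How much must one know in order to avoid this cost? Suppose that a testing agency knows the distribution of ability in a cohort, but not which applicant is which, and may publish one grade out of $B$ for the whole cohort. What should the grade measure, and how many tests does it save an employer?

The obvious choice is to report some digits of the threshold. We show that one can do better, and we determine how much better. For a finite population, the optimal statistic is essentially the number of occupied levels above the bulk of the arms, taken modulo $B$.

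**Model and Notations.** Rewards lie in $[0,1]$ and are independent. Arm $a$ has a fixed reward distribution with mean $\mu_a$. Throughout, $\rho,\epsilon,\delta\in(0,\frac12)$ and $L:=\log(1/\delta)$.

In the finite case there are $n$ arms, $\lambda_{[m]}$ is the $m$-th largest mean, and $1\le k\le m$. In the infinite case each draw produces a new arm, independently, from an unknown reservoir whose means have CDF $\mathcal F$. Let $\lambda_p:=\sup\{x:\mathcal F(x)\le 1-p\}$. The mean $\mu$ of a new arm satisfies
$$\mathbb P\{\mu\ge\lambda_p\}\ge p,\qquad \mathbb P\{\mu>\lambda_p\}\le p.\tag{1}$$

A *$B$-valued summary* is a deterministic function of the instance that takes at most $B$ values. In the finite case it must be invariant under relabeling the arms, as the threshold is. It may depend on the problem parameters, and the algorithm receives its true value before sampling.

**Problem 1 (Q-FS: Quantile, Finite-armed, Summary).** Given the summary, return $k$ distinct arms whose means are all at least $\lambda_{[m]}-\epsilon$, with error probability at most $\delta$ on every instance.

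**Problem 2 (Q-IS: Quantile, Infinite-armed, Summary).** Given the summary, return $k$ distinct arms whose means are all at least $\lambda_\rho-\epsilon$, with error probability at most $\delta$ on every reservoir.

Let $N_F(B)$ and $N_I(B)$ be the worst-case expected numbers of samples for these problems, minimized over summaries and algorithms. Define
$$g:=m-k+1,\qquad G(1):=1,\qquad G(B):=\sum_{j=2}^B j^2\quad(B\ge2).$$

**Main results.** Fix $k,m,B$ and $\epsilon<\frac1{2B}$. As $n\to\infty$ and $\delta\to0$ at any relative rate, Theorems 1 and 7 give
$$1-4B^2\epsilon^2-o(1)\ \le\ N_F(B)\cdot\frac{2g\,G(B)\,\epsilon^2}{nL}\ \le\ 1+o(1).\tag{2}$$
This includes PAC best-arm identification ($k=m=1$) and top-$k$ selection ($k=m$).

For all $k$ and $\rho$, all $\delta\le10^{-4}$ and all $B\le\frac1{8\epsilon}$, Theorems 2 and 5 give, with absolute constants,
$$N_I(B)=\Theta\!\left(\frac1{\epsilon^2}\left(\frac k\rho+k\log\frac k\delta+\frac{L}{\rho B^2\log(2B)}\right)\right).\tag{3}$$

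## 2 RELATED WORKS

**Table 1: Worst-case sample complexity, multiplied by $\epsilon^2$.**

| ARMS | KNOWLEDGE | WORK | SAMPLE COMPLEXITY |
|---|---|---|---|
| Finite | threshold | [1] | $O(n\log\frac{m+1}{g}+k\log\frac k\delta)$ |
| Finite | none | [7] | $\sim nL/2$ for $k=m=1$ and $n\ge1/\delta$ |
| Finite | $B$ values | **This paper** | $\sim nL/(2gG(B))$, in the sense of (2) |
| Infinite | threshold | [1] | $\Theta(\frac k\rho+k\log\frac k\delta)$ |
| Infinite | none | [1] | $O(\frac k\rho+k\log\frac k\delta+\frac{L^2}\rho)$ |
| Infinite | none | [5] | $O(\frac L\rho\log\frac1\rho)$ for $k=1$ |
| Infinite | $B$ values | **This paper** | $\Theta(\frac k\rho+k\log\frac k\delta+\frac{L}{\rho B^2\log(2B)})$ |

Goschin et al. [2] studied QE with a known threshold. Roy Chaudhuri and Kalyanakrishnan [3] and Aziz et al. [4] studied it with an unknown one. Gong and Sellke [5] removed the quadratic dependence on $L$ for $k=1$, at the price of a factor $\log(1/\rho)$.

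For the best arm, Mannor and Tsitsiklis [6] showed that knowing the largest mean reduces the order $nL/\epsilon^2$ to $(n+L)/\epsilon^2$. Hassidim, Kupfer and Singer [7] obtained the constant $\frac12$ without side information. Our finite-armed algorithm borrows their idea of adding a random subset to the arms that survive screening. To our knowledge, the trade-off for summaries with $B\ge2$ values has not been studied.

Recent bandit papers consider hints that name arms, either as predictions that may be wrong [8] or as best-action queries [9]. A summary names no arm. Measuring help in bits follows the literature on advice complexity [10].

Viewing side information as a coloring of confusable inputs is due to Witsenhausen [11], and sending a residue to a receiver who has a rough estimate is standard in source coding. Our infinite-armed summary also lets the sender choose a hash function that isolates its value. That idea comes from Linial [12] and from Haramaty and Sudan [13].

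We use three known subroutines.

- **Median-Elimination** [14] finds an $\epsilon$-best arm among $n$ arms with probability at least $1-\delta$. It takes $O(nL/\epsilon^2)$ samples.
- **AL-Q-IK** [1, Theorem 5] is given a number $\lambda\le\lambda_\rho$. With probability at least $1-\delta$ it returns $k$ distinct arms with means at least $\lambda-\epsilon$. It takes $O(\frac k{\epsilon^2}(\frac1\rho+\log\frac k\delta))$ samples in expectation.
- **LambdaEstimation** [1, Lemma 9], run with tolerance $\eta$ and error $0.01$, is denoted $\mathrm{LE}(p)$. With probability at least $0.99$ it returns a point of $[\lambda_p-\eta,\lambda_{p/2}]$. It takes $O(1/(p\eta^2))$ samples.

## 3 LOWER BOUND ANALYSIS

Proofs that are only sketched in the main text are given in full in the supplementary materials.

**Theorem 1 (Lower bound for Q-FS).** *If $B\epsilon<\frac12$ and $n':=n-m-gB\ge kgB$, then*
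$$N_F(B)\ \ge\ \frac{(1-4B^2\epsilon^2)\,n'}{2g\,G(B)\,\epsilon^2}\left(\Big(1-\frac{kgB}{n'}\Big)L-\log2\right).$$

*Proof Sketch.* Build a staircase above a bulk of equal arms by adding $g$ arms at height $\epsilon$, then $g$ at height $2\epsilon$, and so on. Two staircases share a summary, so on the lower one the algorithm must search for the missing steps. Moving the first step continuously until the summary changes removes that step from the sum. $\square$

**Theorem 2 (Lower bound for Q-IS).** *If $\delta\le10^{-4}$ and $B\epsilon\le\frac18$, then $N_I(B)$ is at least of the order stated in (3).*

*Proof Sketch.* In a reservoir, the lower steps of the staircase can be thinned to mass $\rho/(2B)$ each. The total mass above the bulk is then $O(\rho)$. Finding one such arm takes order $1/(\rho B^2\epsilon^2)$ samples and yields only $O(\log 2B)$ units of evidence. $\square$

The same arguments limit what can be gained by describing only the threshold.

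**Corollary 3 (Summaries of the threshold).** *Suppose the summary is a function of $\lambda_{[m]}$, or of $\lambda_\rho$, alone. Then Theorem 1 holds with $B^2$ in place of $G(B)$, and Theorem 2 holds with $B^2$ in place of $B^2\log(2B)$.*

## 4 ALGORITHM FOR THE Q-IS PROBLEM

Let $\eta:=\epsilon/5$ and $\delta':=\delta/4$.

**The summary.** Let $K$ be the largest nonnegative integer with $13K^6\le B$ and $K^{12}\le1/\rho$, and let $D:=K^6$. We describe the main case, in which $B<6/\epsilon$ and $K$ is at least a large absolute constant $K_0$. Reservoirs are divided into three types. Each type has a target $v^*\ge\lambda_\rho$ and a period $\Pi$.

| TYPE | CONDITION | $v^*$ | $\Pi$ |
|---|---|---|---|
| wide | $\lambda_{\rho/2}-\lambda_\rho\ge K\eta$ | $K\eta\lceil\lambda_\rho/(K\eta)\rceil$ | $DK\eta$ |
| dense | not wide, and $\lambda_\rho-\lambda_{K\rho}\le D\eta$ | $\eta\lceil\lambda_\rho/\eta\rceil$ | $4D\eta$ |
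| sparse | otherwise | $\eta\lceil\lambda_\rho/\eta\rceil$ | $8Kq\eta$ |

In the sparse case the number $q$ depends on the reservoir. By Chebyshev's estimate on primes, we can fix a set $\mathcal Q$ of $K^2$ primes in $(K,K^3]$. For $1\le i\le D$, let $W_i$ be the closed interval of radius $3K\eta$ around $v^*-8iK\eta$, and let
$$\omega_i:=\mathbb P\{\mu\in W_i,\ \mu>\lambda_{2K\rho}\}.$$
The intervals are disjoint, so $\sum_i\omega_i\le2K\rho$. Each $i\le K^6$ has at most five divisors in $\mathcal Q$. By averaging, some $q\in\mathcal Q$ satisfies
$$\sum_{i\le D:\ q\mid i}\omega_i\le 10\rho/K,\tag{4}$$
and we take the smallest such $q$.

The summary reports the type, $\Pi$, and $v^*$ modulo $\Pi$. It takes at most $D+4D+K^2\cdot8K^4=13D\le B$ values. The algorithm therefore knows the lattice $\Lambda:=v^*+\Pi\mathbb Z$.

**Lemma 4 (Theoretical performance of Certify).** *For every $B\ge1$ there are a $B$-valued summary and a procedure Certify, which either fails or returns a number $u$, with the following properties.*

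1. *It returns some $u<\lambda_\rho-\eta$ with probability at most $\delta'$.*
2. *It returns some $u\le\lambda_{\rho/4}+\eta$ with probability at least $0.9$.*
3. *It always takes $O\big(\frac1{\epsilon^2}(\frac1\rho+L+\frac{L}{\rho B^2\log(2B)})\big)$ samples, and takes none if $B\ge6/\epsilon$.*

*Proof Sketch.* Certify guesses a lattice point cheaply and then checks that the guess is not too low. The spacing of the lattice saves a factor $B^2$. In the wide and dense cases a longer period or a larger mass saves more. In the sparse case, (4) shows that a wrong guess that is not otherwise refuted has very few arms near it. Each arm found near the guess then supplies order $\log B$ evidence. $\square$

**Algorithm 1: AL-Q-IS.** Repeat the following attempt, with fresh arms, until it returns.

1. Run Certify. Abandon the attempt if it fails, and otherwise let $u$ be its output.
2. Run AL-Q-IK with quantile $\rho/4$, tolerance $\eta$, error $0.01$ and threshold $u-\eta$. Abandon the attempt if it exceeds 100 times its bound on the expected number of samples.
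3. Sample each of the $k$ arms $\lceil\log(2k/\delta')/(2\eta^2)\rceil$ more times. Return them if all $k$ averages are at least $u-3\eta$.

**Theorem 5 (Theoretical performance of AL-Q-IS).** *For every $B\ge1$, AL-Q-IS solves Q-IS with expected sample complexity at most of the order stated in (3). For $B\ge6/\epsilon$ the last term of (3) can be dropped.*

*Proof.* The averages in Line 3 are all within $\eta$ of the true means, except with probability $\delta'$. Together with Lemma 4, this shows that an attempt returns an arm with mean below $\lambda_\rho-5\eta=\lambda_\rho-\epsilon$ with probability at most $2\delta'$.

If $u-\eta\le\lambda_{\rho/4}$, then with probability at least $0.98$ Line 2 yields arms with means at least $u-2\eta$. So an attempt returns with probability at least $0.9-0.02-\delta'\ge\frac12$. The attempts are i.i.d. Hence the error probability is at most $4\delta'=\delta$, and at most two attempts are needed in expectation. Adding the costs of the three lines gives the bound. $\square$

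**Remark:** Suppose $R:=\frac{L/\rho}{k/\rho+k\log(k/\delta)}\ge2$ and $\delta\le10^{-4}$. By Theorems 2 and 5, $B=\Theta(\min\{\sqrt{R/\log R},\,1/\epsilon\})$ values are necessary and sufficient to match the known-threshold complexity up to a constant.

## 5 FINITE-ARMED ALGORITHM

A finite population allows more, because the learner can keep the exceptional arms that it finds and verify each one. We use a statistic that can only increase when overlooked arms are added.

**The summary.** Fix $\alpha\in(0,\frac14]$, which will tend to zero at the end. Set
$$w:=\frac{\epsilon}{1+2\alpha},\qquad M:=\lceil k+2g(1/w+2)\rceil,\qquad\gamma:=\frac{\alpha w}{40M}.$$
For a finite multiset $X\subset[0,1]$, let $X^\circ$ be $X$ without its $k-1$ largest elements. Define
$$\Psi_b(X):=\frac1{gw}\int_b^\infty\min\{g,\ |X^\circ\cap(y,y+w]|\}\,dy .$$
This is a continuous count of the occupied levels above $b$. We apply it to a set of arms through their means.

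The position of the bulk is measured by the power mean
$$\theta:=\Big(\frac1n\sum_a\mu_a^r\Big)^{1/r},$$
where $r$ is a large integer fixed in Section E. For the full arm set $\mathcal S$, the summary is
$$\sigma:=c\big(\Psi_{\theta+w}(\mathcal S)\big)\bmod B,\qquad\text{where } c(s):=\lceil(1+\alpha)s-\alpha/2\rceil .$$

In the next lemma, $f(u):=u^2+u+\frac16$. This function satisfies $\int_{x-1}^xf=x^2$, so $\int_1^Bf=G(B)$ for $B\ge2$.

**Lemma 6 (Properties of $\Psi$).**

(a) *Adding elements never decreases $\Psi_b$. Adding elements that are at most $b$ leaves it unchanged.*

(b) *Every $X$ has a sub-multiset $T$, called a witness, with $|T|\le M$ and $\Psi_b(T)=\Psi_b(X)$.*

(c) *Moving $b$ by $\xi$ changes $\Psi_b$ by at most $\xi/w$. If $|X|\le M$, moving each element by at most $\xi$ changes $\Psi_b(X)$ by at most $2M\xi/w$.*

(d) *Let $X\subset X'$. Let $x_k$ be the $k$-th largest element of $X$, and let $z$ be the $m$-th largest element of $X'$. If $z\ge x_k+w$, then $\Psi_b(X')-\Psi_b(X)\ge\min\{1,(z-b)/w\}$.*

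(e) *If $X\subset X'$ and $\Psi_b(X')-\Psi_b(X)\ge A\ge0$, then*
$$\sum_{x\in X'\setminus X}(x-b+w)_+^2\ \ge\ gw^2\int_1^{1+A}f .$$

For $B\ge2$ put $A:=\frac{B-1}{1+\alpha}-\frac\alpha4$ and $\Gamma:=\int_1^{1+A}f$. For $B=1$ put $\Gamma:=1$. In both cases $\Gamma\ge1$. In this section $\delta':=\delta/6$, and
$$t:=\left\lceil\frac{\log(1/\delta')+M\log(1/\alpha)}{2(1-\alpha)^3gw^2\Gamma}\right\rceil .$$
The small constant $\kappa$ and the subroutine Sketch are specified in Section E. Sketch extracts a bounded number of representative arms from a set and estimates their means.

**Algorithm 2: AL-Q-FS.** Repeat the following attempt, with fresh samples, until it returns.

1. Compute an estimate $\hat\theta$ that is within $\gamma$ of $\theta$ with probability at least $1-\delta'$.
2. Sample every arm $t$ times, and let $\hat\mu_a$ be the averages.
3. Let $P$ consist of the arms with $\hat\mu_a>\hat\theta+3\gamma$, together with a uniformly random set of $\lceil\kappa n\rceil$ arms. Abandon the attempt if $|P|>4\kappa n$.
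4. Run Sketch on $P$ to get $Q\subset P$ and estimates $(\tilde\mu_a)_{a\in Q}$. Let $s$ be $\Psi_{\hat\theta+w}$ applied to these estimates.
5. Return the $k$ arms of $Q$ with the largest estimates, provided that:
   - (i) these $k$ estimates are all at least $\hat\theta-4\gamma$, and
   - (ii) some $s'$ with $|s'-s|\le\alpha/8$ satisfies $c(s')\equiv\sigma\pmod B$.

**Theorem 7 (Theoretical performance of AL-Q-FS).** *Fix $k,m,B$ and $\epsilon$. For each $\alpha$, AL-Q-FS solves Q-FS when $n$ is large and $\delta$ is small. Moreover,*
$$\limsup_{n\to\infty,\ \delta\to0}\frac{N_F(B)}{nL}\le\frac1{2g\,G(B)\,\epsilon^2}.$$

*Proof Sketch.* If the answer is wrong, then by (d) the overlooked arms raise the level count. The summary exposes this unless the count wraps around modulo $B$. By (e), wrapping around requires overlooked arms whose squared heights above the bulk add up to nearly $gG(B)\epsilon^2$. Line 2 misses such a group with probability at most $\delta'$. $\square$

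**Remark:** The finite-armed algorithms in [1] are obtained by treating the arms as a reservoir with $\rho=m/n$. With summaries the two models separate. For $k=1$ and $B\epsilon\le\frac18$, in the limit of Theorem 7, $N_I(B)$ exceeds $N_F(B)$ by a factor $\Omega(B/\log(2B))$.

## 6 CONCLUSION

A statistic of $b$ bits reduces the cost of an unknown threshold by a factor of about $8^b/3$ for finite populations, and by a factor of order $b4^b$ for infinite ones. Statistics of the threshold alone give at most order $4^b$.

The finite result is asymptotic with $m$ fixed, and the lower-order terms of AL-Q-FS are very large. We have not determined how the two rates meet when $m$ grows with $n$ and $L$. For reservoirs, the lower bound does not cover the constant-factor range $\frac1{8\epsilon}<B<\frac6\epsilon$.

# Supplementary Materials

In Sections A and B all arms are Bernoulli, and $\mathrm{kl}$ is the binary relative entropy. We fix a summary and a correct algorithm with worst-case expected cost $N<\infty$. Since $\mathrm{kl}(p,p')=\int_p^{p'}\frac{y-p}{y(1-y)}\,dy$, for $d<\frac12$ we have
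$$\mathrm{kl}(p,p')\le\frac{2(p-p')^2}{1-4d^2}\qquad\text{for }p,p'\in[\tfrac12,\tfrac12+d].\tag{5}$$
We also use the bound $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

## A PROOF OF THEOREM 1

Take $\epsilon'>\epsilon$ with $B\epsilon'<\frac12$. For $x\in[0,\epsilon']$, let the instance $I_x$ have

- $k-1$ *free* arms of mean 1,
- $g$ *movable* arms of mean $\frac12+x$, and
- $n-m$ *bulk* arms of mean $\frac12$.

To *add step $j$* means to raise $g$ bulk arms to mean $\frac12+j\epsilon'$.

**Two instances with the same summary.** Suppose first that $I_0$ and $I_{\epsilon'}$ share a summary. Put $I:=I_0$ and $H:=\{1\}$. Adding step 1 to $I$ gives a relabeling $I'$ of $I_{\epsilon'}$.

Otherwise $B\ge2$, and bisection gives arbitrarily close $x,x'\in[0,\epsilon']$ such that $I_x$ and $I_{x'}$ have different summaries. Let $J_j$ be $I_x$ with steps $2,\dots,j$ added. Two of the $B+1$ instances
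$$I_{x'},\ I_x,\ J_2,\ \dots,\ J_B$$
share a summary, and they are not the first two. Call the earlier one $I$ and the later one $I'$. Then $I'$ arises from $I$ by adding a nonempty set $H\subset\{2,\dots,B\}$ of steps, and possibly shifting the movable arms from $x'$ to $x$.

In both cases $\sum_{j\in H}j^2\le G(B)$, and $I$ has at least $n'$ bulk arms left. The threshold of $I'$ is $\frac12+\epsilon'\max H$. Every arm of $I'$ that is neither free nor newly raised lies at least $\epsilon'$ below this threshold.

**Change of measure.** Choose the newly raised arms uniformly at random among the bulk arms of $I$. By symmetry, this choice does not affect the summary. Let $E$ be the event that no newly raised arm is returned. There are only $k-1$ free arms, so $E$ is an error under $I'$.

Let $N_a$ be the number of samples of arm $a$. For each choice of the raised arms, Lemma 1 of [15] gives
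$$\sum_a\mathbb E_I[N_a]\,\mathrm{kl}(\mu_a,\mu'_a)\ \ge\ \mathrm{kl}(\mathbb P_I(E),\mathbb P_{I'}(E))\ \ge\ \mathbb P_I(E)L-\log2 .$$
Now average over the choice. A given bulk arm joins a given step with probability at most $g/n'$. Hence the average of $\mathbb P_I(E)$ is at least $1-kgB/n'$. By (5),
$$\frac{2N}{1-4B^2\epsilon'^2}\left(\frac{g\,G(B)\,\epsilon'^2}{n'}+(x-x')^2\right)\ \ge\ \Big(1-\frac{kgB}{n'}\Big)L-\log2,$$
where the term $(x-x')^2$ is absent in the first case. Let $x-x'\to0$, and then let $\epsilon'\downarrow\epsilon$. $\square$

## B PROOFS OF THEOREM 2 AND COROLLARY 3

Let $p_j:=\frac12+2j\epsilon$ for $0\le j\le B$. These points lie in $[\frac12,\frac34]$, where (5) gives $\mathrm{kl}(p,p')\le3(p-p')^2$.

**Claim 1.** $N=\Omega\big(\frac k{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$.

This is the known-threshold bound of [1]. We prove it for one fixed reservoir, so that no summary can help.

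*Proof.* Put mass $\rho$ on $p_1$ and the rest on $p_0$. Let $q_a$ be the posterior probability that arm $a$ has mean $p_0$. With $\phi(x):=x-1-\log x\ge0$, define
$$V_a:=\phi\Big(\frac{q_a}{1-\rho}\Big)+\phi\Big(\frac{1-q_a}{\rho}\Big).$$
This is zero for an unsampled arm.

Since $q_a$ is a martingale, one sample raises $V_a$ in expectation by $\mathrm{kl}(\bar p,p_0)+\mathrm{kl}(\bar p,p_1)\le24\epsilon^2$, where $\bar p$ is the posterior mean of the arm. By optional stopping and Fatou's lemma, $\mathbb E\sum_aV_a\le24\epsilon^2N$ at termination.

Given the transcript, the means are independent. So the conditional error probability is $1-\prod(1-q_a)$, with the product over the returned arms. With probability at least $\frac12$ this is at most $2\delta$, and then the returned arms have $\sum q_a\le4\delta$. Using $\phi(x)\ge\log(1/x)-1$, $\phi(x)\ge x/2-1$ and Jensen's inequality, on that event we get
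$$\sum_aV_a\ \ge\ k\log\frac k{8\delta}+\frac{k-4\delta}{2\rho}-2k\ \ge\ \frac k2\log\frac k\delta+\frac k{4\rho}.\qquad\square$$

**Claim 2.** *Let $F$ and $F'$ be finitely supported priors on $[p,p+d]\subset[\frac12,\frac34]$, each with mass at least $1-\frac32\rho$ at $p$. Suppose $F\le UF'$ atom by atom, where $U\ge2$. For any procedure that takes at most $\bar\tau$ samples, the laws of its transcript satisfy*
$$\mathrm{KL}(\mathbb P_F\,\|\,\mathbb P_{F'})=O(\rho d^2\,\bar\tau\log U).$$

*Proof.* Number the arms in order of first use, and generate their reward sequences in advance. Let $\pi(x)$ and $\pi'(x)$ be the probabilities, under $F$ and $F'$, that a sequence starts with the string $x$. The log-likelihood ratio of the transcript is $\sum_a\log(\pi(x_a)/\pi'(x_a))$, where $x_a$ is the string observed from arm $a$.

Fix $a$, and condition on the internal randomness and on all other sequences. The number $\tau_a$ of samples of arm $a$ is then a bounded stopping time for its own sequence. Let $\nu_y$ be the law of $x_a$ when the mean is $y$. Let $\nu$ and $\nu'$ be the mixtures of these laws under $F$ and $F'$. The $a$-th term has conditional expectation $\mathrm{KL}(\nu\|\nu')$, and $\nu\le U\nu'$.

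Write $h^2(\nu,\nu'):=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$. There is an absolute constant $C$ such that $z\log z-z+1\le C(\log U)(\sqrt z-1)^2$ for $0\le z\le U$. This gives the standard comparison
$$\mathrm{KL}(\nu\|\nu')\le C(\log U)\,h^2(\nu,\nu').$$
Next, use the triangle inequality through $\nu_p$, the convexity of $h^2$, the bound $h^2\le\mathrm{KL}$, and Wald's identity:
$$h^2(\nu,\nu')\le2h^2(\nu_p,\nu)+2h^2(\nu_p,\nu')\le6\rho\max_y\mathrm{KL}(\nu_p\|\nu_y)\le18\rho d^2\,\mathbb E_{\nu_p}\tau_a .$$
Since $F$ has mass at least $\frac14$ at $p$, we have $\mathbb E_{\nu_p}\tau_a\le4\,\mathbb E_\nu\tau_a$. Remove the conditioning and sum over $a$. $\square$

**The last term of (3).** Let $F_0$ be the point mass at $p_0$. For $1\le j\le B$, let $F_j$ have mass $\rho$ at $p_j$, mass $\rho/(2B)$ at each of $p_1,\dots,p_{j-1}$, and the rest at $p_0$. The threshold of $F_j$ is $p_j$. Some $F_i$ and $F_j$ with $i<j$ share a summary, and $F_i\le4BF_j$.

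Run the algorithm with this summary for at most $4N$ samples. If it finishes, sample its first returned arm $\lceil L/(2\epsilon^2)\rceil$ more times. Let $E$ be the event that it finishes and that this last average is at most $p_i+\epsilon$.

Under $F_i$ every mean is at most $p_i$, so $\mathbb P(E)\ge\frac34-\delta\ge\frac12$. Under $F_j$ a correct arm has mean $p_j\ge p_i+2\epsilon$, so $\mathbb P(E)\le2\delta$. The divergence between the two transcripts is therefore at least $L/4$. Claim 2 with $d=2B\epsilon$ and $U=4B$ gives
$$4N+\frac L{\epsilon^2}=\Omega\Big(\frac{L}{\rho B^2\epsilon^2\log(2B)}\Big).$$
By Claim 1, $L/\epsilon^2=O(N)$. This proves Theorem 2. $\square$

**Corollary 3.** In the finite case, two thresholds $y<y'$ in $\{\frac12+j\epsilon':0\le j\le B\}$ share a summary. Give all non-free arms mean $y$, and raise $g$ random ones to $y'$. The change of measure in Section A applies with $(y'-y)^2\le B^2\epsilon'^2$ in place of $G(B)\epsilon'^2$.

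In the infinite case, two thresholds $p_i<p_j$ share a summary. Apply the test above to the point mass at $p_i$ and to the prior with mass $\rho$ at $p_j$ and the rest at $p_i$. Claim 2 now holds with $U=2$. $\square$

## C PROOF OF LEMMA 4

**A filter.** We use a standard sequential rejection rule, $\mathrm{Filter}(v,s,p)$. For $j=1,\dots,\lceil\log(100/p)\rceil$, it takes $\lceil8j/s^2\rceil$ new samples of an arm, and rejects the arm if their average is below $v+s/2$. An arm that is never rejected passes. If $s>1$, the filter instead takes no samples and passes the arm exactly when $v<0$.

For an arm with $\mu\notin(v,v+s)$, Hoeffding's inequality shows that stage $j$ errs with probability at most $e^{-4j}$. The following properties result, and they are immediate when $s>1$.

- An arm with $\mu\ge v+s$ passes with probability at least $0.98$.
- An arm with $\mu\le v$ passes with probability at most $p/100$.
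- If $\mathbb P\{\mu>v\}\le p$, the expected cost on a new arm is $O(s^{-2}(1+p\log^2(100/p)))=O(s^{-2})$.

**Two tests.** A *rarity test at level $p$* performs $\lceil C\log(1/\delta')/p\rceil$ i.i.d. trials, each on a new arm, where $C$ is a large absolute constant. It accepts if the fraction of hits is at most $3p/4$. By Chernoff bounds:

- if the hit probability is at most $0.6p$, it accepts with probability at least $0.99$;
- if the hit probability is at least $0.9p$, it accepts with probability at most $\delta'$.

Let $\mathrm{Tail}(v,s,p)$ be the rarity test at level $p$ in which a hit means passing $\mathrm{Filter}(v,s,p)$. If $\mathbb P\{\mu>v\}\le p/2$, it accepts with probability at least $0.99$ and has expected cost $O(L/(ps^2))$. If $\mathbb P\{\mu\ge v+s\}\ge p$, it accepts with probability at most $\delta'$.

**Conventions.** Certify makes a guess using LE, runs at most three tests, and returns $u$ only if all of them accept. We say that a test *refutes* a guess if it accepts that guess with probability at most $\delta'$.

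For property 1, we show that every guess $u<\lambda_\rho-\eta$ is refuted by some test. For properties 2 and 3, we assume that LE succeeds. We show that each test then accepts with probability at least $0.99$, and we bound its expected cost.

Each test is cut off, and counted as rejecting, at 100 times this cost bound. Cutoffs preserve property 1. By Markov's inequality, the total failure probability is at most $0.01+3(0.02)<0.1$.

**Extreme values of $B$.** If $B\ge6/\epsilon$, the summary is $u:=\eta\lfloor\lambda_\rho/\eta\rfloor$ itself, and no samples are needed.

Otherwise, if $K<K_0$, then $B$ or $1/\rho$ is bounded by a constant. Ignore the summary, guess $u:=\mathrm{LE}(\rho/2)+\eta$, and run $\mathrm{Tail}(u,\eta,\rho)$. When LE succeeds, $\lambda_{\rho/2}\le u\le\lambda_{\rho/4}+\eta$. All three properties follow from (1), since the cost $O(L/(\rho\eta^2))$ is within the claimed bound in this case.

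In the remaining case, $K\eta\le1$ and $D=\Theta(\min\{B,\rho^{-1/2}\})$. It therefore suffices to bound each cost by
$$O\!\left(\frac1{\eta^2}\Big(\frac1\rho+L+\frac L{\rho D^2\log K}\Big)\right).\tag{6}$$

**Wide reservoirs.** Guess $u:=\mathrm{LE}(\rho/2)+\eta$, and let $v$ be the largest point of $\Lambda$ that is at most $u$. Run a rarity test at level $\rho$. A trial is a hit if the arm passes $\mathrm{Filter}(v,\Pi/2,\rho)$ and then $\lceil10/\eta^2\rceil$ new samples have average at least $u+\eta/2$. For $\mu\notin(u,u+\eta)$, this second stage errs with probability at most $0.01$.

Suppose LE succeeds. Then $u\le\lambda_{\rho/4}+\eta$. Also $u\ge\lambda_{\rho/2}\ge v^*$, so $v\ge v^*\ge\lambda_\rho$. Thus an arm passes the filter with probability at most $1.01\rho$, and the hit probability is at most $\rho/2+0.0101\rho$. The expected cost is $O(\frac L\rho(\Pi^{-2}+\rho\eta^{-2}))$, which is within (6).

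Suppose instead that $u<\lambda_\rho-\eta$. Then $v^*>u$, so $v^*\ge v+\Pi$. Hence $\lambda_\rho\ge v^*-K\eta\ge v+\Pi/2$. The hit probability is at least $0.98\cdot0.99\rho$, so the guess is refuted.

**The guess for the other two types.** Let $u=v$ be the point of $\Lambda$ nearest to $\mathrm{LE}(\rho)$. Since the reservoir is not wide,
$$v^*-\eta<\lambda_\rho\le\lambda_{\rho/2}<v^*+K\eta.\tag{7}$$
If LE succeeds, its output is within $K\eta<\Pi/2$ of $v^*$, so $v=v^*\le\lambda_{\rho/4}+\eta$. It remains to accept $v=v^*$ and to refute every lattice point $v<v^*$.

**Dense reservoirs.** Run $\mathrm{Tail}(v+K\eta,\,D\eta,\,K\rho)$. If $v=v^*$, it accepts with probability at least $0.99$ by (7), at expected cost $O(L/(K\rho D^2\eta^2))$. If $v<v^*$, then $v^*\ge v+4D\eta$, and
$$\lambda_{K\rho}\ge\lambda_\rho-D\eta\ge v+(3D-1)\eta\ge v+K\eta+D\eta .$$
So the guess is refuted.

**Sparse reservoirs.** Run the following three tests.

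- **Test 1** is $\mathrm{Tail}(v+K\eta,\,KD\eta,\,\rho)$.
- **Test 2** is $\mathrm{Tail}(v-D\eta,\,D\eta/2,\,2K\rho)$.
- **Test 3** performs $n_3:=\lceil\frac C\rho(1+\frac{\log(1/\delta')}{\log K})\rceil$ trials. In each trial, a new arm that passes $\mathrm{Filter}(v-D\eta/2,\,D\eta/4,\,2K\rho)$ is sampled $\lceil\log(2K^2)/(2K^2\eta^2)\rceil$ more times. The trial is a hit if this last average is within $2K\eta$ of $v$. The test accepts if there are *at least* $\rho n_3/5$ hits.

The last average in Test 3 is within $K\eta$ of the arm's mean, except with probability $K^{-2}$.

Suppose $v=v^*$. Test 1 accepts with probability at least $0.99$ by (7). So does Test 2, because sparsity gives $v-D\eta>\lambda_{K\rho}$. Both have expected cost $O(L/(K\rho D^2\eta^2))$.

By (1), the interval $[\lambda_\rho,\lambda_{\rho/2}]$ has mass at least $\rho/2$. By (7), the hit probability in Test 3 is then at least $0.4\rho$, so this test also accepts with probability at least $0.99$. Its expected cost is
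$$O\!\left(n_3\Big(\frac1{D^2\eta^2}+K\rho\,\frac{\log K}{K^2\eta^2}\Big)\right),$$
which is within (6).

Now suppose $v<v^*$. Then $v=v^*-8iK\eta$ for a positive multiple $i$ of $q$. There are three cases.

1. If $i>D$, then $\lambda_\rho\ge v+K\eta+KD\eta$, so Test 1 refutes the guess.
2. If $\mathbb P\{\mu\ge v-D\eta/2\}\ge2K\rho$, then Test 2 refutes it.
3. Otherwise $i\le D$, and (1) gives $\lambda_{2K\rho}<v-D\eta/2$. So $W_i$ lies above $\lambda_{2K\rho}$, and by (4) it has mass at most $10\rho/K$. An arm passes the filter of Test 3 with probability at most $3K\rho$. An arm with mean outside $W_i$ that has passed produces a hit with probability at most $K^{-2}$. The hit probability is therefore at most $13\rho/K$. By the binomial tail bound, Test 3 accepts with probability at most
$$(65e/K)^{\rho n_3/5}\le K^{-\rho n_3/10}\le\delta',$$
provided that $K_0\ge(65e)^2$ and $C\ge10$. $\square$

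## D PROOF OF LEMMA 6

Consider inserting an element $x$ into $X$. If $|X|<k-1$, nothing is added to $X^\circ$. Otherwise exactly one element is added to $X^\circ$, namely the smaller of $x$ and the $(k-1)$-th largest element of $X$. For $k=1$ this is $x$ itself. Therefore:

(∗) If $X\subset X'$, then $X'^\circ=X^\circ\cup Y$, where $Y$ arises from $X'\setminus X$ by deleting some elements and lowering others.

Note also that an element $x$ of $X^\circ$ is counted in the integrand exactly for $y\in[x-w,x)$.

**(a)** This follows directly from these two observations.

**(b)** Cover $[0,1]$ by at most $1/w+2$ cells of the form $(jw,(j+1)w]$. Keep the $k-1$ largest elements of $X$. In each cell, also keep the $g$ smallest and the $g$ largest elements of $X^\circ$. A window $(y,y+w]$ meets each cell in an initial or a final segment. So the count in every window, truncated at $g$, is unchanged.

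**(c)** The integrand is at most $g$, which gives the first statement. For the second, each order statistic moves by at most $\xi$. So the indicator of each interval $[x-w,x)$ changes on a set of measure at most $2\xi$.

**(d)** For $y\ge x_k$, the integrand of $X$ is zero. The elements of ranks $k,\dots,m$ in $X'$ are $g$ elements of $X'^\circ$. Their intervals lie in $[x_k,\infty)$, and each has length at least $\min\{w,z-b\}$ above $b$. The sum of their $g$ indicators is not affected by truncation at $g$. For $y<x_k$ the integrand does not decrease, by (∗).

**(e)** Substitute $y=b-w+wu$. With $Y$ as in (∗), put $\psi(u):=\min\{g,|Y\cap(y,y+w]|\}$. Truncation at $g$ is subadditive, so $\int_1^\infty\psi\ge gA$.

An element $x\in Y$ of rescaled height $\xi=(x-b+w)/w$ is counted for $u\in[\xi-1,\xi)$. If $\xi<1$, it contributes nothing on $[1,\infty)$. If $\xi\ge1$, then $\xi^2=\int_{\xi-1}^{\xi}f$, and $f$ is positive on this interval. Hence
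$$\sum_{x\in Y}\frac{(x-b+w)_+^2}{w^2}\ \ge\ \int_1^\infty\psi f\ \ge\ g\int_1^{1+A}f .$$
The last step uses that $f$ is positive and increasing on $[1,\infty)$ and that $0\le\psi\le g$. By (∗), the sum over $X'\setminus X$ is at least the sum over $Y$. $\square$

## E PROOF OF THEOREM 7

**Claim 3 (Sketch).** *There is a constant $C_1=C_1(\gamma,M)\ge1$ with the following property. Given a set $P$ of at least $k$ arms, one can use at most $C_1|P|L$ samples to find $Q\subset P$ with $|Q|\ge k$, and estimates $\tilde\mu_a\in[0,1]$, such that with probability at least $1-\delta'$:*

- *$|\tilde\mu_a-\mu_a|\le\gamma$ for all $a\in Q$, and*
- *every $T\subset P$ with $|T|\le M$ has an injection into $Q$ that changes each mean by at most $\gamma$.*

*Proof.* Take a grid in $[0,1]$ with $O(1/\gamma)$ points, such that every mean is within $\gamma/4$ of a grid point. For a grid point $z$, two rewards $R,R'$ of arm $a$ give the score $\frac12(1-(R-z)(R'-z))$. This score lies in $[0,1]$ and has mean $\frac12(1-(\mu_a-z)^2)$.

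For each $z$, start from $P$ and run Median-Elimination on these scores $M$ times with tolerance $\gamma^2/16$. Remove the winner after each run, and stop if no arms remain. Let $Q$ be the set of all winners, and estimate their means by fresh averages. There are $O(M/\gamma)$ runs and estimates, and we divide the error probability $\delta'$ equally among them. This gives the cost bound.

Suppose they all succeed. Let $a\in P\setminus Q$, and let $z$ be the grid point nearest to $\mu_a$. Each of the $M$ winners for $z$ has $(\mu-z)^2\le\gamma^2/16+\gamma^2/8$, so its mean is within $\gamma$ of $\mu_a$. Now fix the arms of $T\cap Q$ and assign the other arms of $T$ greedily. $\square$

Set $\kappa:=\alpha/C_1$, and choose $r$ with $(1+\gamma)^{-r}\le\kappa$. None of these constants depends on $n$ or $\delta$. We take $n$ large enough that $\kappa n\ge k$.

**The power mean.** We need three facts about $\theta$.

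- At most $\kappa n$ arms have mean above $\theta+\gamma$. This is Markov's inequality, since $\theta/(\theta+\gamma)\le1/(1+\gamma)$.
- At least $\gamma^rn$ arms have mean at least $\theta-\gamma$. This is trivial if $\theta\le\gamma$. Otherwise their fraction is at least $\theta^r-(\theta-\gamma)^r\ge\gamma^r$.
- Line 1 needs at most $C_2L$ samples, with $C_2=C_2(r,\gamma)$. Indeed, the product of $r$ rewards of one uniformly random arm lies in $[0,1]$ and has mean $\theta^r$. By Hoeffding's inequality we can estimate $\theta^r$ within $\gamma^r$, and then take the $r$-th root.

**Accuracy of an attempt.** Let $\mathcal G$ be the event that Lines 1 and 4 do not err. Its complement has probability at most $2\delta'$. Write
$$b:=\theta+w,\qquad x:=\Psi_b(P),\qquad x':=\Psi_b(\mathcal S),$$
and let $x_k$ be the $k$-th largest mean in $P$.

Assume that $\mathcal G$ holds and that Line 4 is reached. A witness of $P$ is matched to estimates on $Q$ within $2\gamma$. A witness of the estimates is matched to means in $P$ within $\gamma$. So Lemma 6(a)–(c) gives
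$$|s-x|\le(4M+1)\gamma/w\le\alpha/8.\tag{8}$$
Applying the injection to the $k$ best arms of $P$ shows that the $k$ selected arms satisfy
$$\tilde\mu_a\ge x_k-2\gamma,\qquad\mu_a\ge x_k-3\gamma.\tag{9}$$

**An attempt returns with probability $1-o(1)$.** The estimates here are uniform over instances. Note that $t\to\infty$ as $\delta\to0$. Suppose $|\hat\theta-\theta|\le\gamma$. Then each of the following holds with probability $1-o(1)$.

1. $|P|\le4\kappa n$. An arm with mean at most $\theta+\gamma$ exceeds the cutoff in Line 3 with probability at most $e^{-2t\gamma^2}$. By Markov's inequality, with probability $1-o(1)$ at most $\kappa n$ such arms do so.
2. The random part of $P$ contains $k$ arms with mean at least $\theta-\gamma$.
3. For a fixed witness of $\mathcal S$, all its arms with mean above $b$ belong to $P$. This holds because $w>5\gamma$ and the witness has at most $M$ arms.

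On $\mathcal G$, item 2 and (9) give condition (i). Item 3 and Lemma 6(a) give $x=x'$. So by (8), condition (ii) holds with $s'=x'$.

**A wrong answer requires a large deviation.** For $B\ge2$, let $T$ be a fixed witness of $\mathcal S$. For $B=1$, let $T$ be the $m$ best arms. In both cases $|T|\le M$. We claim that, on $\mathcal G$, returning a wrong answer implies
$$\sum_{a\in T\setminus P}(\mu_a-\theta)_+^2\ \ge\ gw^2\Gamma.\tag{10}$$

By condition (i) and (9), the returned arms have means at least $\max\{x_k,\theta\}-6\gamma$. Since $6\gamma\le\alpha w$, a wrong answer gives
$$\lambda_{[m]}>\max\{x_k,\theta\}+(1+\alpha)w.\tag{11}$$

Let $B=1$. By (11), at most $k-1$ arms of $T$ lie in $P$. So at least $g$ arms of $T$ lie outside $P$, each with mean above $\theta+w$. This is (10).

Now let $B\ge2$, and suppose for contradiction that $x'-x\le A$. By (8), the number $s'$ in condition (ii) satisfies $|s'-x|\le\alpha/4$. There are two cases.

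- If $x_k\ge b$, then (11) and Lemma 6(d) give $x'-x\ge1$. Thus
$$1\le(1+\alpha)(1-\tfrac\alpha4)\le(1+\alpha)(x'-s')\le(1+\alpha)(A+\tfrac\alpha4)=B-1 .$$
It follows that $c(x')-c(s')\in\{1,\dots,B-1\}$.
- If $x_k<b$, then $x=0$, so $c(s')=0$. Also (11) and Lemma 6(d) give $\alpha\le x'\le A$. It follows that $c(x')\in\{1,\dots,B-1\}$.

Both cases contradict condition (ii). Hence
$$\Psi_b(T)-\Psi_b(T\cap P)\ge x'-x>A,$$
and Lemma 6(e) yields (10).

**Probability of the deviation.** On $\mathcal G$, every arm outside $P$ has $\hat\mu_a\le\theta+4\gamma$. By (10) and the triangle inequality,
$$\Big(\sum_{a\in T}(\mu_a-\hat\mu_a)_+^2\Big)^{1/2}\ \ge\ w\sqrt{g\Gamma}-4\gamma\sqrt M\ \ge\ (1-\alpha)\,w\sqrt{g\Gamma}.\tag{12}$$
The set $T$ was fixed before sampling. The variables $Z_a:=2t(\mu_a-\hat\mu_a)_+^2$ are independent, and Hoeffding's inequality gives $\mathbb P\{Z_a\ge y\}\le e^{-y}$. Therefore $\mathbb E\,e^{(1-\alpha)Z_a}\le1/\alpha$. By Markov's inequality, (12) has probability at most
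$$\alpha^{-M}\exp\!\big(-2t(1-\alpha)^3gw^2\Gamma\big)\le\delta' .$$

**Correctness and sample complexity.** An attempt returns a wrong answer with probability at most $3\delta'$. For large $n$ and small $\delta$, it returns with probability at least $\frac12$. The attempts are i.i.d., so the error probability is at most $6\delta'=\delta$.

Each attempt uses at most $C_2L+nt+4\alpha nL$ samples, and the expected number of attempts tends to 1. Hence
$$\limsup_{n\to\infty,\ \delta\to0}\frac{N_F(B)}{nL}\le\frac1{2(1-\alpha)^3gw^2\Gamma}+4\alpha .$$
Finally let $\alpha\to0$. Then $w\to\epsilon$ and $\Gamma\to G(B)$, which proves the theorem. $\square$
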